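\documentclass[10pt,a4paper,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Bo}{\mathring{\mathcal{B}}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\End}{\mathrm{End}}
\newcommand{\Fin}{\mathrm{End}_{\mathrm{fin}}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}
\title{Cyclic monotone and monotone products from one rank one projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Collins, Leid and Sakuma described the cyclic monotone and the monotone product of a weight with a state $\tau$ on an algebra $\cB$ by means of a single quotient map. We observe that this map is given by the classical tensor representation of monotone independence. Their theorem can then be read off from the identity $pbp=\tau(b)p$ for a rank one projection $p$. The description of the quotient and the two trace formulas hold for every $\tau$. Their last identification, which involves all finite rank operators on $\cB$, holds when $\tau$ is faithful and $\cB$ is finite dimensional, and can fail otherwise. The nonrandom matrix models follow in a few lines. An approximate form of the same identity gives the random model for monotone independence, under Hilbert--Schmidt and operator norm bounds.
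\end{abstract}

\section{Introduction}

Monotone independence goes back to Muraki \cite{Muraki1996,Muraki2001} and Lu \cite{Lu1997}. It has a well-known realization on a tensor product: the first algebra acts by $a\otimes p$, where $p$ is the projection onto the vacuum, and the second acts by $1\otimes b$. See Franz and Muraki \cite[Section 2]{FM}, and Accardi, Ben Ghorbal and Obata \cite{AGO2004} for its appearance in comb graphs. Cyclic monotone independence is a tracial relative, which Collins, Hasebe and Sakuma \cite{CHS2018} found in random matrices with discrete spectrum. Arizmendi and Celestino \cite[Theorem 17]{AC} showed that in its moments $aba'$ may be replaced by $\tau(b)aa'$. C\'ebron, Dahlqvist and Gabriel \cite[Proposition 2.16]{CDG} derived monotone independence from it by passing to a vector state.

Collins, Leid and Sakuma \cite{CLS} put the two notions in one framework. Their main theorem \cite[Theorem 2.1]{CLS} says that both products factor through the same quotient $I/J$ of an ideal in the free product, where one becomes a trace and the other a matrix coefficient. Their proof tests $J$ against arbitrary words, once for each product, and then reassembles the quotient from four summands. The verification of the two trace formulas is left to the reader. The matrix models are obtained afterwards from two separate multi-index expansions of moments.

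The purpose of this note is to replace these steps by one identity. We let $\cB$ act on itself, put $p(x)=\tau(x)1$, and define the map of the theorem by $a\mapsto a\otimes p$ and $b\mapsto1\otimes b$. It is then multiplicative by construction, and the theorem is visible in its value on a single word, formula \eqref{word} below. The representation and the identity $pbp=\tau(b)p$ are not ours. The closest earlier work is that of Arizmendi, Hasebe and Lehner \cite[Example 7.1]{AHL}, who showed that the tensor model on finite dimensional Hilbert spaces is cyclically monotone for the trace. They remarked that its connection with the model of \cite{CLS} was not clear. Our observation is that this representation, taken algebraically and restricted to $I$, gives the map of \cite{CLS}. Only finite rank operators on $\cB$ occur there, so the trace formulas need no restriction on the dimension.

The note is arranged as follows. Section \ref{section-2} contains the definitions, the theorem and its proof. It also shows that the last isomorphism in \cite[Theorem 2.1]{CLS}, read literally, needs $\tau$ to be faithful and $\cB$ to be finite dimensional. Section \ref{section-3} deduces the nonrandom matrix models and ends with the random one, for which we assume norm bounds. No proof relies on a result of the papers cited. All numbering and comments concerning \cite{CLS} refer to the arXiv version of February 2022.

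\section{Notation and the abstract theorem}\label{section-2}

Let $\omega_0$ be a tracial weight on a $*$-algebra $\cA$, that is, a positive, Hermitian, tracial linear functional on a $*$-subalgebra $\cD=\mathrm{D}(\omega_0)$, which need not have a unit. Let $\cB$ be a unital $*$-algebra with a tracial state $\tau$, and put $\Bo=\ker\tau$. We call $\tau$ \emph{faithful} if $\tau(cc^*)=0$ implies $c=0$. All tensor products are algebraic.

Let $\cD_1$ be $\cD$ with a unit adjoined. In the unital free product $\cD_1*\cB$, let $I$ be the span of the \emph{words}
\[
w=b_0a_1b_1\cdots a_nb_n\qquad(n\geq1,\ a_i\in\cD,\ b_i\in\cB).
\]
We call $b_1,\dots,b_{n-1}$ the \emph{inner letters} of $w$. As in \cite{CLS}, the usual decomposition of a free product into reduced words defines a subspace $J$ by
\begin{equation}\label{IJ}
I=(\cB\otimes\cD\otimes\cB)\oplus J,\qquad
J=\bigoplus_{n\geq2}\cB\otimes(\cD\otimes\Bo)^{\otimes(n-1)}\otimes\cD\otimes\cB .
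\end{equation}
Since $\cB=\C1\oplus\Bo$ and $a1a'=aa'$, the space $J$ is also the span of the words having at least one inner letter in $\Bo$. In particular it is an ideal.

\begin{defn}
The \emph{cyclic monotone product} $\omega$ and the \emph{monotone product} $\tilde\omega$ of $\omega_0$ and $\tau$ are the linear functionals on $I$ given on words by
\begin{align}
\omega(w)&=\omega_0(a_1\cdots a_n)\,\tau(b_1)\cdots\tau(b_{n-1})\,\tau(b_nb_0),\label{cyclic}\\
\tilde\omega(w)&=\omega_0(a_1\cdots a_n)\,\tau(b_1)\cdots\tau(b_{n-1})\,\tau(b_n)\tau(b_0).\label{monotone}
\end{align}
We say that $J$ \emph{annihilates} such a functional if the functional vanishes at $x$, $xy$ and $yx$ for all $x\in J$ and $y\in I$.
\end{defn}

Two subalgebras of a given algebra are cyclically monotone, or monotone, independent precisely when their mixed moments obey \eqref{cyclic}, or \eqref{monotone}. So nothing is lost by working in the free product.

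Let $\Fin(\cB)=\cB^*\otimes\cB$ be the algebra of finite rank endomorphisms of the vector space $\cB$, where $f\otimes b$ is the map $x\mapsto f(x)b$. It carries the trace and the upper left coefficient,
\[
\Tr(f\otimes b)=f(b),\qquad \psi(f\otimes b)=f(1)\tau(b).
\]
We let $\cB$ act on itself by left multiplication, and we define $p\in\Fin(\cB)$ by $p(x)=\tau(x)1$. For $b,c\in\cB$, evaluation at $x$ gives
\begin{equation}\label{key}
pbp=\tau(b)p,\qquad bpc=\tau(c\,\cdot)\otimes b .
\end{equation}
Thus $p$ does to a letter $b$ exactly what \eqref{cyclic} and \eqref{monotone} do to an inner letter.

\begin{thm}[cf.\ {\cite[Theorem 2.1]{CLS}}]\label{main}
There is an algebra homomorphism $\chi\colon I\to\cD\otimes\Fin(\cB)$ which vanishes on $J$ and has the following properties.
\begin{enumerate}[\rm(i)]
\item We have
\[
\omega=(\omega_0\otimes\Tr)\circ\chi\qquad\text{and}\qquad\tilde\omega=(\omega_0\otimes\psi)\circ\chi .
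\]
In particular, $J$ annihilates $\omega$ and $\tilde\omega$.
\item The map induced by $\chi$ on $I/J\cong\cB\otimes\cD\otimes\cB$ is $b\otimes a\otimes c\mapsto a\otimes\tau(c\,\cdot)\otimes b$.
\item If $\tau$ is faithful, this map is injective. If moreover $\dim\cB<\infty$, it is an isomorphism $I/J\cong\cD\otimes\Fin(\cB)$.
\end{enumerate}
\end{thm}

\begin{proof}
As $p^2=p$, the maps $a\mapsto a\otimes p$ and $b\mapsto1\otimes b$ extend to a homomorphism $\cD_1*\cB\to\cD_1\otimes\End(\cB)$. Let $\chi$ be its restriction to $I$. By \eqref{key},
\begin{equation}\label{word}
\chi(w)=a_1\cdots a_n\otimes b_0pb_1p\cdots pb_n
=\tau(b_1)\cdots\tau(b_{n-1})\;a_1\cdots a_n\otimes\tau(b_n\,\cdot)\otimes b_0 .
\end{equation}
This lies in $\cD\otimes\Fin(\cB)$, and it is zero when an inner letter is in $\Bo$. Applying $\omega_0\otimes\Tr$ and $\omega_0\otimes\psi$ to it gives \eqref{cyclic} and \eqref{monotone}, which is (i). The case $n=1$, together with \eqref{IJ}, is (ii). Finally, for faithful $\tau$ the map $c\mapsto\tau(c\,\cdot)$ from $\cB$ to $\cB^*$ is injective (evaluate at $c^*$), hence bijective if $\dim\cB<\infty$. This is (iii).
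\end{proof}

\begin{rem}\label{rem-reading}
In \cite{CLS} the formulas in (i) are written with $\chi$ on the other side. The isomorphism in (iii) is stated there without hypotheses, by identifying $\cB\otimes\cB$ with $\Fin(\cB)$. If $\Fin(\cB)$ is read as a name for $\cB\otimes\cB$, paired with itself through $\tau$, then (i) and (ii) are the full statement of \cite{CLS}, for every $\cB$ and $\tau$.

If it is read literally, neither hypothesis in (iii) can be dropped, whatever identification is used. Take $\cD$ spanned by one projection of weight $1$.
\begin{itemize}
\item Let $\cB=\C[x]$, with the faithful state $\tau(b)=\int_0^1b(x)\,dx$. Then $I/J$ has countable dimension, and $\Fin(\cB)$ does not.
\item Let $\cB=\C^2$, with $\tau(s,t)=s$. Then $\tau$ is multiplicative, so $\omega=\tilde\omega$. But $\Tr\neq\psi$, so no surjective map can satisfy (i).
\end{itemize}
\end{rem}

\section{Matrix models}\label{section-3}

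We now specialize Theorem \ref{main} to matrices.

\subsection{Setup}

Let $\cD=M_\infty(\C)$ be the union of the algebras $M_n(\C)$, each placed in the upper left corner of the next, and let $\omega_0=\Tr$. Let $b_0=1,b_1,\dots,b_q\in\cB$ be self-adjoint with $\tau(b_ib_j)=\delta_{ij}$. Following \cite[Section 3.1]{CLS}, we consider an element of $I$ of the form
\[
P=\sum_{i,j=0}^q b_i\,a_{ij}\,b_j+P',\qquad a_{ij}\in M_n(\C),\quad P'\in J .
\]
Choose orthonormal vectors $f_0,\dots,f_q$ in some $\C^N$, with $f_0$ the first basis vector. Put
\[
\tilde P=\sum_{i,j=0}^q a_{ij}\otimes f_if_j^*\in M_n(\C)\otimes M_N(\C),
\]
and let $\eta(X)=X_{11}$ for $X\in M_N(\C)$.

The model of \cite{CLS} is the case $\C^N=(\C^2)^{\otimes q}$ and $f_i=B_if_0$. Here $B_0$ is the identity and $B_i$ exchanges the two basis vectors in the $i$-th factor, so that $f_if_j^*=B_iE_{11}^{\otimes q}B_j$. One may also take $N=q+1$ instead of $2^q$, and then $\tilde P$ is just the block matrix $M=(a_{ij})_{i,j=0}^q$. Block matrices of this kind were used for cyclic monotone moments in \cite[Theorem 3.14]{CHS2018} and \cite{AC}.

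\subsection{One tensor model for the two independences}

The next statement contains \cite[Theorems 3.2 and 3.3]{CLS}.

\begin{thm}\label{thm-model}
For every $k\geq1$,
\[
\omega(P^k)=(\Tr\otimes\Tr)(\tilde P^k)\qquad\text{and}\qquad\tilde\omega(P^k)=(\Tr\otimes\eta)(\tilde P^k).
\]
\end{thm}

\begin{proof}
By \eqref{key}, the operators $b_ipb_j$ multiply as matrix units, and so do the $f_if_j^*$. Since $\chi(P')=0$, we get
\[
\chi(P^k)=\sum_{i,j}(M^k)_{ij}\otimes b_ipb_j,\qquad \tilde P^k=\sum_{i,j}(M^k)_{ij}\otimes f_if_j^* .
\]
Moreover $\Tr(b_ipb_j)=\delta_{ij}=\Tr(f_if_j^*)$ and $\psi(b_ipb_j)=\delta_{i0}\delta_{j0}=\eta(f_if_j^*)$. Now apply Theorem \ref{main}(i).
\end{proof}

\subsection{Exchanging limits}

Suppose that all $a_{ij}$ lie in $M_{n_0}(\C)$. For $n\geq n_0$, write $\tilde P$ as an $N\times N$ array of $n\times n$ blocks, and call the resulting element of $M_\infty(\C)$ by the name $\tilde P_n$. Let $\eta_l$ be the sum of the first $l$ diagonal entries. We recover \cite[Theorem 3.4]{CLS}.

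\begin{cor}
For every $k\geq1$,
\[
\omega(P^k)=\lim_{n\to\infty}\lim_{l\to\infty}\eta_l(\tilde P_n^k)\qquad\text{and}\qquad
\tilde\omega(P^k)=\lim_{l\to\infty}\lim_{n\to\infty}\eta_l(\tilde P_n^k).
\]
\end{cor}

\begin{proof}
If $l\geq nN$, then $\eta_l(\tilde P_n^k)$ is the full trace, which is $\omega(P^k)$. If $n_0\leq l\leq n$, it is the trace of the first block $(M^k)_{00}\in M_{n_0}(\C)$, which is $\tilde\omega(P^k)$.
\end{proof}

\subsection{Example}

Let $P=ab+ba$, where $a\in M_n(\C)$ and $b=\mu+\sigma b_1$ with $\mu,\sigma$ real. Taking $N=2$, we find
\[
\tilde P=a\otimes T,\qquad T=\begin{pmatrix}2\mu&\sigma\\ \sigma&0\end{pmatrix}.
\]
Hence $\omega(P^k)=\Tr(a^k)\Tr(T^k)$ and $\tilde\omega(P^k)=\Tr(a^k)\,(T^k)_{11}$. The eigenvalues of $T$ are $\tau(b)\pm\sqrt{\tau(b^2)}$, in agreement with the formula for the anticommutator in \cite[Theorem 3.14]{CHS2018}.

\subsection{The random model and concluding remarks}

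The identity $pbp=\tau(b)p$ has an approximate version: between two matrices of bounded Hilbert--Schmidt norm, a randomly rotated matrix is close to its normalized trace. Estimates of this kind are standard in the study of finite rank perturbations, see for instance \cite{BGN}. Almost sure asymptotic monotone independence for vector states is proved in \cite[Corollary 3.11]{CDG}. We include a direct argument, which needs neither the Weingarten calculus nor the random matrix theorem of \cite{CHS2018}.

Write $\|\cdot\|$ for the operator norm, $\|X\|_2^2=\Tr(X^*X)$ and $\tr=\frac1n\Tr$. Let $U$ be an $n\times n$ Haar unitary matrix, and put $\hat B=UBU^*$.

\begin{thm}\label{thm-random}
Fix $m,l\geq1$ and $K>0$. For each $n$, let $A_1,\dots,A_m,B_0,\dots,B_m\in M_n(\C)$ be deterministic, with $\|A_i\|_2\leq K$ and $\|B_i\|\leq K$. Then
\[
\Delta_n=\eta_l(\hat B_0A_1\hat B_1\cdots A_m\hat B_m)-\eta_l(A_1\cdots A_m)\,\tr(B_0)\cdots\tr(B_m)
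\]
satisfies $\E|\Delta_n|^4=O(n^{-2})$. In particular $\Delta_n\to0$ in mean and almost surely.
\end{thm}

\begin{proof}
We first show that, for an absolute constant $c$ and all deterministic $X,B,Y\in M_n(\C)$,
\begin{equation}\label{approx}
\E\|X(\hat B-\tr B)Y\|_2^4\leq c\,n^{-2}\,\|X\|_2^4\,\|B\|^4\,\|Y\|_2^4 .
\end{equation}
Let $H$ be Hermitian and traceless, with eigenvalues $h_j$, and let $v$ be a unit vector. Then $v^*\hat Hv$ has the law of $\sum_jh_j|g_j|^2/|g|^2$, where $g$ is a standard complex Gaussian vector. This ratio is independent of $|g|$, and the $|g_j|^2$ are independent exponential variables of mean $1$. Since $\E|g|^8\geq n^4$ and $\sum_jh_j=0$,
\[
n^4\,\E(v^*\hat Hv)^4\leq\E\Big(\sum_jh_j(|g_j|^2-1)\Big)^4
=3\Big(\sum_jh_j^2\Big)^2+6\sum_jh_j^4\leq9n^2\|H\|^4 .
\]
Apply this to the real and imaginary parts of $B-\tr B$, and polarize. For all vectors $x,y$ we obtain
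\[
\E|x^*(\hat B-\tr B)y|^4\leq c\,n^{-2}|x|^4\|B\|^4|y|^4 .
\]
Now $\|X(\hat B-\tr B)Y\|_2^2$ is the sum of $|x^*(\hat B-\tr B)y|^2$ over the rows $x^*$ of $X$ and the columns $y$ of $Y$. So \eqref{approx} follows from the triangle inequality in $L^2$.

For $n\geq l$, let $A_0=A_{m+1}$ be the projection onto the first $l$ coordinates. In the product $A_0\hat B_0A_1\cdots A_m\hat B_mA_{m+1}$, replace the $\hat B_r$ by $\tr B_r$ one at a time. The change at each of the $m+1$ steps is $A_r(\hat B_r-\tr B_r)A_{r+1}$, multiplied on both sides by matrices whose operator norms are bounded in terms of $K$ and $m$. By \eqref{approx}, the total change $Z$ satisfies $\E\|Z\|_2^4=O(n^{-2})$. We conclude with $|\Delta_n|=|\eta_l(Z)|\leq\sqrt l\,\|Z\|_2$, Markov's inequality and the Borel--Cantelli lemma.
\end{proof}

Let us compare this with \cite[Theorem 3.5]{CLS}. There, one constant $C$ bounds $|\Tr|$ of all products of the $A_i$ and $|\tr|$ of all products of the $B_i$. Suppose that these products may include adjoints, as is automatic for Hermitian matrices; we make no claim otherwise. Then $\|A_i\|_2^2\leq C$. Also $\|B_i\|^{2k}\leq nC$ for every $k$, which forces $\|B_i\|\leq1$. So Theorem \ref{thm-random} applies for each $l$, and almost surely
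\[
\lim_{l\to\infty}\lim_{n\to\infty}\eta_l(\hat B_0A_1\hat B_1\cdots A_m\hat B_m)
=\lim_{l\to\infty}\lim_{n\to\infty}\eta_l(A_1\cdots A_m)\,\tr(B_0)\cdots\tr(B_m)
\]
whenever the right hand side exists. This is the conclusion of that theorem, with the factor $\tr(B_0)$ that appears in its proof but is missing from its statement.

We note finally that the proof of Theorem \ref{main} uses neither positivity nor traciality. Parts (i) and (ii) hold for any linear functional $\omega_0$ and any unital linear functional $\tau$. In (iii), faithfulness can be replaced by nondegeneracy of the form $(c,x)\mapsto\tau(cx)$.

\end{document}
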